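# A $T^{1/3}$ Regret Floor for Multiplayer Information Asymmetric Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In the multiplayer contextual bandit of Chang and Lu (2025), $m$ players with $K$ actions each see a random context for every joint action. The players may be unable to see each other's actions, each other's rewards, or both. For private rewards, Chang and Lu state a regret bound of order $mK^{2m}\sqrt T\log T$ and ask whether the dependence on $K^m$ is necessary. We determine the minimax regret of all three problems in fixed dimension, up to logarithmic factors. It is $\min\{K^m,\sqrt T\}$ with hidden actions, $\min\{K^m,1+\sqrt{T/m}\}$ with private rewards, and $\min\{K^m,T^{1/3}+\sqrt{T/m}\}$ with both. The main result is the lower bound behind the term $T^{1/3}$. A team with hidden actions can pool the samples of about $T^{1/3}$ players, and no strategy gains more than logarithmic factors from further players.

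## 1 Introduction

In a linear contextual bandit, a learner sees a context vector for each action, picks an action, and receives a noisy linear function of its context. Performance is measured by *regret*, the expected reward lost against the best action of each round. For a single learner, the worst-case regret over $T$ rounds is of order $\sqrt T$ (Chu et al., 2011).

Chang and Lu (2025) extend this model to a team whose reward depends on the joint action. They consider hidden actions with a common reward (Problem A), observed actions with independent private rewards (Problem B), and hidden actions with independent private rewards (Problem C). For Problems B and C they draw the contexts from a bounded density and state regret $O(mK^{2m}\sqrt T\log T)$. Three questions remain.

1. Must the regret depend on the number $K^m$ of joint actions? Their conclusion raises this question.
2. Is $\sqrt T$ the right benchmark? In Problems B and C the team collects $m$ independent samples per round, so the single-learner lower bound does not carry over.
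3. If the additional samples help, how many of them can be used when actions are hidden?

**Our Contribution.** We answer all three questions with matching upper and lower bounds. In fixed dimension, and up to powers of $\log(mKT)$, the minimax regret is as follows.

| Problem | Actions | Rewards | Minimax regret |
|---|---|---|---|
| A | hidden | common | $\min\{K^m,\ \sqrt T\}$ |
| B | observed | private | $\min\{K^m,\ 1+\sqrt{T/m}\}$ |
| C | hidden | private | $\min\{K^m,\ T^{1/3}+\sqrt{T/m}\}$ |

A linear dependence on $K^m$ is therefore necessary while $K^m\le\sqrt T$, but it never has to multiply $\sqrt T$. Beyond that range, additional players reduce the regret in Problems B and C. These two problems have the same rate up to $m=T^{1/3}$, and then they separate. For $K=2$ and $m=T$, the regret is $O(\log^2T)$ with observed actions and $\Omega(T^{1/3}/\log T)$ with hidden actions.

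The lower bounds cover every strategy, including those that use shared randomness or signal through rewards. The upper bounds come from one deterministic algorithm. Our proofs do not rely on the bounds of Chang and Lu.

**Related Works.** Information asymmetric bandits were introduced by Chang, Jafarnia-Jahromi and Jain (2021). Chang and Lu (2023) signal through observed deviations. Parada, Zhao and Chang (2026) pool samples through observed actions to estimate a Lipschitz constant, and do not pool when actions are hidden. Signalling through rewards is well established in collision models (Boursier and Perchet, 2019; Pacchiano et al., 2023; Gan, 2026).

Our algorithm combines such signalling with the rarely switching LinUCB of Abbasi-Yadkori et al. (2011), whose use for distributed learning follows Wang et al. (2020). Logarithmic regret for a single learner under margin conditions is known (Goldenshluger and Zeevi, 2013; Bastani et al., 2021). For agents on a communication graph, Barnea et al. (2024) prove a lower bound that persists as $m\to\infty$, but that floor does not grow with $T$.

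The closest lower bounds concern distributed testing on a shared blackboard (Braverman et al., 2016; Kazemi and Jog, 2026). There each message is written by one party. Here a reward depends on all players at once, and such channels can aggregate many inputs in one use (Nazer and Gastpar, 2007). To rule this out we adapt the closure argument of proof complexity (Alekhnovich et al., 2004), which is related to the density-restoring partitions of Göös, Pitassi and Watson (2017). We know of no earlier lower bound that separates Problems B and C in this contextual model.

## 2 Preliminary

There are $m\ge2$ players with $K\ge2$ actions each. The set of joint actions is $\mathcal A=[K]^m$, and $N=K^m$. Fix a dimension $d\ge2$ and a density bound $M\ge16d^{d/2-1}$.

An *instance* consists of a density $\psi\le M$ on the unit ball of $\mathbb R^d$ and a parameter $\theta^*$ with $1/2\le\|\theta^*\|\le1$. A lower bound on $\|\theta^*\|$ is also implicit in Chang and Lu (2025), whose Lemma 8 absorbs $1/\|\theta^*\|$ into a constant.

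In round $t$, all players see the contexts $x_{t,a}$, $a\in\mathcal A$, drawn from $\psi$ independently over $t$ and $a$. The players act simultaneously and form a joint action $a_t$. Writing $x_t=x_{t,a_t}$, player $i$ observes
$$r_t^i=\langle\theta^*,x_t\rangle+\xi_t^i,\qquad \xi_t^i\sim\mathcal N(0,1),$$
with fresh noise in every round.

**Problem A:** The noise is the same for all players, and a player sees only its own action.

**Problem B:** The noise is independent across players, and everyone sees $a_t$.

**Problem C:** The noise is independent across players, and a player sees only its own action.

The players know $m,K,T,d,M$. They agree on a strategy in advance and may use private or shared randomness. The regret is
$$R_T=\mathbb E\sum_{t=1}^T\Delta_t,\qquad \Delta_t=\max_a\langle\theta^*,x_{t,a}-x_t\rangle\in[0,2].$$
We write $R_T^A,R_T^B,R_T^C$ for the infimum over strategies of the supremum of $R_T$ over instances. Throughout, $\ell=\ln(mKT)>1$, and $c,C$ are positive constants that depend only on $d$ and $M$.

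### 2.1 Challenges in the Hidden Action Setting

Pooling the samples of $k$ players reduces the cost of learning to about $\sqrt{T/k}$. With observed actions, all $k$ players can report at once. With hidden actions, they can take turns signalling through the reward, at a cost of about $k$. The sum $k+\sqrt{T/k}$ is smallest at $k\approx T^{1/3}$.

To show that taking turns is optimal, we must exclude three alternatives.

First, the players might vote simultaneously. They see the whole table of contexts before acting, so they can search it for a part on which the reward resembles a vote count.

Second, a reward that reveals nothing by itself may correlate the players' information in a way that later rounds exploit.

Third, a round in which nobody signals is also informative, and there are almost $T$ such rounds.

## 3 Main Results

### 3.1 Pooled LinUCB

The following algorithm pools the rewards of players $1,\dots,k$. Set $\sqrt\beta=2+\sqrt{(d+2)\ell}$ and write $\|x\|_V^2=x^\top Vx$.

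**Algorithm 1: `Pooled-LinUCB`$(k)$.** Start with $V=I$ and $b=0$. Repeat the following *epoch* until $T$ rounds have been played.

1. **Learn.** Set $\hat\theta=V^{-1}b$. In each round, play the lexicographically first joint action whose context maximizes
$$U(x)=\langle\hat\theta,x\rangle+\sqrt\beta\,\|x\|_{V^{-1}}.$$
Stop when the sum of $\|x_t\|_{V^{-1}}^2$ over this epoch reaches $1/k$. These are the *learning rounds*.
2. **Broadcast.** Each player $i\le k$ computes $\sum_t x_tr_t^i$ over all learning rounds so far. It clips each coordinate to $[-4T\ell,4T\ell]$, rounds it to a nearest multiple of $1/(dm)$, and broadcasts the result. This message has a fixed length of at most $C\ell$ bits.
3. **Update.** Set $b$ to the sum of the $k$ messages. Set $V=I+k\sum_t x_tx_t^\top$, summing over all learning rounds so far.

As long as messages are decoded correctly, all players hold the same $V$ and $b$. They then know the joint action in every learning round. The three problems differ only in how step 2 is carried out.

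### 3.2 Asymmetry in Actions

In Problem A we take $k=1$. Every player can compute the message itself, so step 2 takes no rounds.

**Theorem 1.** $\quad c\min\{K^m,\sqrt T\}\le R_T^A\le C\ell^2\min\{K^m,\sqrt T\}$.

The term $K^m$ thus appears even under perfect coordination. It arises because more joint actions allow more near-ties for the best one.

### 3.3 Asymmetry in Rewards

In Problem B we take $k=m$. All players broadcast in parallel, sending one bit per round by playing action 1 or 2.

**Theorem 2.** Let $\rho_B=\min\{K^m,1+\sqrt{T/m}\}$. Then $c\rho_B/\ell\le R_T^B\le C\ell^2\rho_B$.

### 3.4 Asymmetry in Both Rewards and Actions

In Problem C the senders take turns. While player $i$ sends, all other players play action 1. Let $x_t^+$ and $x_t^-$ be the contexts obtained when player $i$ plays 1 and 2, respectively.

To send a sign $s$, player $i$ selects $x_t^+$ for $h=\lceil C\ell\rceil$ rounds and then $x_t^s$ for $h$ rounds. Each listener $j$ averages the vector $r_t^j(x_t^+-x_t^-)$ over each of the two blocks. It decodes $s$ as the sign of the inner product of the two averages. This requires no knowledge of $\theta^*$ or $\psi$.

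Our main theorem shows that no other form of coordination does substantially better.

**Theorem 3 (regret floor).** Suppose $m\ge T^{1/3}$. There are a density $\psi$ and two parameters $\theta_+,\theta_-$ such that every strategy for Problem C has
$$R_T\ge c\,T^{1/3}/\ell$$
on at least one of the instances $(\psi,\theta_+)$ and $(\psi,\theta_-)$.

In these instances, each round has a few joint actions with high reward, and they are far apart in Hamming distance. The best of them depends on an unknown sign, about which each player holds weak evidence. Playing any other joint action costs constant regret. We show that $n$ such costly rounds convey about as much as the evidence of $O(n\ell)$ players, however many players take part in them.

**Theorem 4.** Let $\rho_C=\min\{K^m,T^{1/3}+\sqrt{T/m}\}$. Then $c\rho_C/\ell\le R_T^C\le C\ell^3\rho_C$.

All proofs are in the supplementary material.

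## 4 Conclusions and Future Work

Private rewards give a team independent samples, and a large team can use them to beat the single-learner rate. With observed actions, the gain continues until the regret is polylogarithmic. With hidden actions, it stops at $T^{1/3}$.

Our hard density depends on $m$, $K$ and $T$. The optimal large-team regret for a fixed density, such as the uniform one, remains open. We have also not optimized the logarithmic factors or the dependence on $d$ and $M$.

## 5 Supplementary Material

### 5.1 Concentration Lemmas

The first lemma is due to Abbasi-Yadkori et al. (2011); see also Lattimore and Szepesvári (2020, Theorem 20.5).

**Lemma 5.** Let $y_j=\langle\theta^*,z_j\rangle+\xi_j$, where $z_j$ is predictable and $\xi_j$ is conditionally 1-subgaussian. Put $V_n=I+\sum_{j\le n}z_jz_j^\top$. With probability at least $1-\varepsilon$, for all $n$,
$$\Big\|V_n^{-1}\sum_{j\le n}z_jy_j-\theta^*\Big\|_{V_n}\le\|\theta^*\|+\sqrt{2\ln(1/\varepsilon)+\ln\det V_n}.$$

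Let $M'$ be $2M$ times the volume of the unit ball of $\mathbb R^{d-1}$.

**Lemma 6.** If $X\sim\psi$ and $\|z\|\ge1/2$, then $\langle z,X\rangle$ has density at most $M'$. A real random variable with density at most $L$ has variance at least $1/(32L^2)$.

*Proof.* For the first claim, integrate $\psi$ over hyperplanes orthogonal to $z$. For the second, the variable lies within $1/(4L)$ of its mean with probability at most $1/2$. ∎

The next lemma is a standard iteration of Khintchine's inequality.

**Lemma 7.** Let $\chi_t(a)$, for $t$ in a finite set $J$ and $a\in\mathcal A$, be independent centered variables, each with values in an interval of length 1. For $\pi:\mathcal A^J\to\mathbb R$, put
$$\Phi=\sum_{(a_t)\in\mathcal A^J}\pi\big((a_t)\big)\prod_{t\in J}\chi_t(a_t).$$
Then $\|\Phi\|_{L^p}\le p^{|J|/2}\|\pi\|_2$ for all $p\ge2$.

*Proof.* Suppose $|J|=1$. By Jensen's inequality, subtracting an independent copy from each variable can only increase the norm. The differences are symmetric and bounded by 1, so Khintchine's inequality gives the bound $\sqrt p\,\|\pi\|_2$.

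In general, fix $t\in J$ and write $\Phi=\sum_a\chi_t(a)\Phi_a$. Apply the first case conditionally on the $\Phi_a$, and then the triangle inequality:
$$\|\Phi\|_{L^p}^2\le p\Big\|\sum_a\Phi_a^2\Big\|_{L^{p/2}}\le p\sum_a\|\Phi_a\|_{L^p}^2.$$
Induction on $|J|$ completes the proof. ∎

We also use the standard inequalities $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ and
$$\mathrm{TV}(P,P')^2\le1-\Big(\sum_y\sqrt{P(y)P'(y)}\Big)^2.\tag{1}$$

### 5.2 Proofs of Main Theorems

#### Upper bounds

The *ideal run* of Algorithm 1 is the run in which every decoded message is replaced by the message that was sent. It agrees with the actual run until the first decoding error.

**Lemma 8.** The ideal run has at most $3d\ell$ epochs. The expected regret of its learning rounds is at most
$$C\min\big\{\ell(1+\sqrt{T/k}),\ N\ell^2\big\}.$$

*Proof.* Write $w(x)=\|x\|_{V^{-1}}\le1$ and $w_t=w(x_t)$. For positive semidefinite $A$ we have $\det(I+A)\ge1+\operatorname{tr}A$. Each completed epoch therefore multiplies $\det V$ by at least $1+k\sum w_t^2\ge2$. Since $\det V\le(1+mT)^d\le e^{d\ell}$, there are at most $3d\ell$ epochs.

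Within an epoch, the learning rounds other than the last satisfy $\sum w_t^2\le1/k$. In particular, over all learning rounds,
$$\sum_t w_t^2\le6d\ell.\tag{2}$$

With probability at least $1-1/T$, all rewards have absolute value at most $1+3\sqrt\ell\le4\ell$, so no clipping occurs. Rounding changes $b$ by at most 1 in Euclidean norm, and hence changes $\hat\theta$ by at most 1 in $\|\cdot\|_V$. Apply Lemma 5 with $\varepsilon=1/T$, listing the $k$ observations of each learning round consecutively. With probability at least $1-2/T$, every epoch satisfies
$$\|\hat\theta-\theta^*\|_V\le\sqrt\beta.\tag{3}$$
Rounds in which (3) fails contribute at most 4 to the expected regret.

Under (3), we have $0\le U(x)-\langle\theta^*,x\rangle\le2\sqrt\beta\,w(x)$ for all $x$, so $\Delta_t\le2\sqrt\beta\,w_t$. Charge 2 for the last learning round of each epoch and apply Cauchy–Schwarz to the others. The total is at most $6d\ell+2\sqrt{3d\ell\beta T/k}$, which gives the first bound.

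For the second bound, condition on the history before a learning round in which (3) holds. The function $U$ is strictly convex on every line that avoids the origin, so its level sets are null and ties have probability zero. Let $G(x)=\mathbb P_{X\sim\psi}(U(X)<U(x))$. Then $x_t$ has density $NG^{N-1}\psi$.

If $\Delta_t>0$, some other context has mean reward at most $2\sqrt\beta\,w_t$ above that of $x_t$. The remaining $N-2$ contexts all have smaller index than $x_t$. Summing over ordered pairs of joint actions and using Lemma 6,
$$\mathbb E\Delta_t\le4M'\beta N^2\int w^2G^{N-2}\psi .$$
Splitting at $G=1/2$ shows that $G^{N-2}\le2G^{N-1}+2^{2-N}$. Thus
$$\mathbb E\Delta_t\le8M'\beta N\,\mathbb Ew_t^2+16M'\beta N^22^{-N}\|V^{-1}\|_{\rm op}.$$

Let $z$ be a top unit eigenvector of $V^{-1}$. The variable $\langle z,x_t\rangle$ has density at most $NM'$, so Lemma 6 gives
$$\mathbb Ew_t^2\ge\|V^{-1}\|_{\rm op}\,\mathbb E\langle z,x_t\rangle^2\ge\frac{\|V^{-1}\|_{\rm op}}{32N^2M'^2}.$$
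Since $N^42^{-N}$ is bounded, $\mathbb E\Delta_t\le C\beta N\,\mathbb Ew_t^2$. Summing over $t$ and using (2) gives the second bound. ∎

**Lemma 9.** If the constant in $h$ is large enough, the broadcast scheme of Section 3.4 makes no decoding error, with probability at least $1-1/T$.

*Proof.* Let $\Sigma$ be the covariance matrix of $\psi$. Lemma 6 gives $\Sigma\succeq cI$, so $\|\Sigma\theta^*\|\ge c/2$. When the sender selects $x_t^s$, independence of $x_t^+$ and $x_t^-$ gives
$$\mathbb E\big[r_t^j(x_t^+-x_t^-)\big]=s\,\Sigma\theta^*.$$
Given the history before a block, these vectors are i.i.d. within the block and have $O(1)$-subgaussian coordinates. Both averages are therefore within $\|\Sigma\theta^*\|/4$ of their means, except with probability $1/(mT^2)$. In that case their inner product has sign $s$. Take a union bound over the listeners and the at most $T$ bits. ∎

*Proof of the upper bounds in Theorems 1, 2 and 4.* The total number of broadcast rounds is zero in Problem A, at most $C\ell^2$ in Problem B, and at most $Ck\ell^3$ in Problem C. Each costs at most 2. Lemma 8 now gives the bounds for Problems A and B.

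For Problem C, Lemmas 8 and 9 give
$$R_T\le C\Big(k\ell^3+\min\big\{\ell\sqrt{T/k},\,N\ell^2\big\}\Big).$$
Take $k=1$ if $\rho_C=N$, and $k=\min\{m,\lceil T^{1/3}\rceil\}$ otherwise. ∎

#### The hard instances

Let $0<\gamma\le1$ and $\gamma/4\le\delta\le1/2$. Define $\psi_\gamma$ by drawing the components of $x=(u,v,y)$ independently as follows.

- With probability $\gamma$, $u$ is uniform on $[\frac12-\frac\gamma{16},\frac12]$, and we call the joint action *top*. Otherwise $u$ is uniform on $[-\frac12,0]$.
- The coordinate $v$ is uniform on $[-\frac12,\frac12]$.
- The vector $y$ is uniform on $[-\frac1{2\sqrt d},\frac1{2\sqrt d}]^{d-2}$.

This density is supported in the unit ball and bounded by $16d^{d/2-1}\le M$. For $s=\pm1$, let $\theta_s=(\frac12,s\delta,0,\dots,0)$, and let $\mathbb P_s$ be the law of the interaction under $\theta_s$. Write $v_t$ for the second coordinate of $x_t$.

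Call a round *rich* if it has a top joint action with $v\ge1/4$ and one with $v\le-1/4$. A round fails to be rich with probability at most $2(1-\gamma/4)^N$.

In a rich round, the best mean is at least $\frac14-\frac\gamma{32}+\frac\delta4\ge\frac14+\frac\delta8$. A context with $sv\le0$ has mean at most $\frac14$, and a non-top context has mean at most $\frac\delta2$. Hence, in a rich round under $\theta_s$,
$$\Delta_t\ge\delta/8\ \text{ if }sv_t\le0,\qquad \Delta_t\ge1/16\ \text{ if }a_t\text{ is not top}.\tag{4}$$

**Lemma 10.** Let $k=1$ in Problem A and $k=m$ in Problems B and C. The minimax regret is at least $c$, and it is at least $c\min\{N/k,\sqrt{T/k}\}$. Each bound holds on a pair of instances $(\psi_\gamma,\theta_\pm)$.

*Proof.* Take $\gamma=\min\{1,16/N\}$. Since $N\ge4$, each round is rich with probability at least $1/3$.

The means under $\theta_+$ and $\theta_-$ differ by at most $\delta$. The two laws of the team's entire history before round $t$ thus have KL divergence at most $k(t-1)\delta^2/2$. Their total variation distance is at most $1/2$ when $t-1\le1/(k\delta^2)$. The contexts of round $t$ are independent of this history, so conditioning on them gives
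$$\mathbb P_+(\text{rich},\,v_t\le0)+\mathbb P_-(\text{rich},\,v_t>0)\ge1/6.$$
By (4), the two regrets sum to at least
$$\frac\delta{48}\min\Big\{T,\ 1+\Big\lfloor\frac1{k\delta^2}\Big\rfloor\Big\}.$$
Taking $\delta=1/2$ gives the first bound. Taking $\delta=\max\{\gamma/4,\,1/(2\sqrt{kT})\}$ gives at least $1/(192k\delta)$, and hence the second. ∎

*Proof of the lower bounds in Theorems 1 and 2.* Theorem 1 is the case $k=1$ of Lemma 10. For Theorem 2, note that $N/m\le\sqrt{T/m}$ implies $2^m\le\sqrt{mT}$, and so $m\le\ell$. In all cases, therefore,
$$\min\{N/m,\sqrt{T/m}\}\ge\min\{N,\sqrt{T/m}\}/\ell.$$
Combining this with the constant lower bound gives $R_T^B\ge c\rho_B/\ell$. ∎

#### The regret floor

Fix a strategy for Problem C and suppose $m\ge T^{1/3}$. By the constant bound in Lemma 10, we may assume that $T^{1/3}/\ell$ exceeds a large absolute constant. In particular, $T$ is large. Below, $o(1)$ denotes a quantity that tends to zero as $T\to\infty$, uniformly in $m$, $K$ and the strategy. Set
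$$\gamma=\frac TN,\qquad\delta=\frac{T^{-2/3}}{\ell},\qquad\lambda=\lceil40\ell\rceil,\qquad n=\Big\lfloor\frac{T^{1/3}}{4\lambda}\Big\rfloor,\qquad D=\lambda n.$$
Then $n\ge1$ and $D\le T^{1/3}/4\le m/4$. Also $\gamma\le T2^{-T^{1/3}}\le1/T\le\delta$, so the instances $(\psi_\gamma,\theta_\pm)$ are well defined.

**Labels and transcripts.** Divide $[-\frac12,0]\times[-\frac12,\frac12]$ into an $mT\times mT$ grid of $Q=(mT)^2$ congruent cells. The *label* of a joint action $a$ in round $t$ is $a$ itself if $a$ is top. Otherwise it is the cell containing the coordinates $(u,v)$ of $x_{t,a}$. Each cell occurs with probability $\alpha=(1-\gamma)/Q\ge1/(2Q)$.

A round is *quiet* if $a_t$ is top, and *loud* otherwise. The *transcript* is the sequence of labels of $a_1,a_2,\dots$, stopped after the $n$th loud round or after round $T$, whichever comes first.

In the *rounded model*, the players see the same contexts, but the mean reward of a non-top joint action is computed at the center of its cell. Each mean changes by at most $1/(mT)$. The KL divergence between the true and rounded laws of the whole interaction is therefore at most $1/(2mT)$, and their total variation distance is $o(1)$. Lemmas 11–14 concern the rounded model.

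We first reduce each player's evidence to one bit. This is the step that uses hidden actions.

**Lemma 11.** The rounded model can be generated from a variable $\omega$, which includes the contexts, and signs $\sigma\in\{\pm1\}^m$, with the following properties.

1. The law of $\omega$ does not depend on $s$.
2. Given $\omega$, the $\sigma_i$ are independent with means $s\eta_i$. The numbers $\eta_i\ge0$ are functions of $\omega$, jointly independent of the contexts. With probability $1-o(1)$, all of them are at most $\eta:=3T^{-1/6}\ell^{-1/2}$.
3. The variable $\omega$ and the labels before round $t$ determine maps $g_{t,i}:\{\pm1\}\to[K]$ such that
$$a_t=g_t(\sigma):=\big(g_{t,1}(\sigma_1),\dots,g_{t,m}(\sigma_m)\big).$$

*Proof.* Let $(\tilde u_t,\tilde v_t)$ be the point at which the mean of round $t$ is computed. It is determined by the contexts and the label of $a_t$. Take independent variables $W_t^i\sim\mathcal N(s\delta,1)$ and $Z_t^i\sim\mathcal N(0,1)$, and set
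$$r_t^i=\tilde u_t/2+\tilde v_tW_t^i+\sqrt{1-\tilde v_t^2}\,Z_t^i.$$
These rewards have the required conditional law.

Let $\bar W^i=T^{-1}\sum_{t\le T}W_t^i$ and $\sigma_i=\operatorname{sign}\bar W^i$. Let $\omega$ consist of all contexts, all of the players' randomness, and all of the variables $Z_t^i$, $W_t^i-\bar W^i$ and $|\bar W^i|$.

The Gaussian residuals $W_t^i-\bar W^i$ are independent of $\bar W^i$. Neither their law nor the law of $|\bar W^i|$ depends on $s$. This proves property 1.

Comparing the density of $\mathcal N(s\delta,1/T)$ at $\pm|\bar W^i|$ gives $\eta_i=\tanh(T\delta|\bar W^i|)$. Except with probability $2me^{-2\ell}=o(1)$, every $i$ satisfies
$$|\bar W^i|\le\delta+2\sqrt{\ell/T}\le3\sqrt{\ell/T}.$$
Since $3\delta\sqrt{T\ell}=\eta$, this proves property 2.

Given $\omega$ and the earlier labels, the earlier rewards of player $i$ are functions of $\sigma_i$ alone. Its action depends only on those rewards, the contexts and its randomness. This proves property 3. ∎

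Given $\omega$, let $\nu_+$ and $\nu_-$ be the two laws of $\sigma$, and let $\nu_0$ be the uniform law. For a coordinatewise map $g$ as in property 3, let $S(g)$ be the set of players whose component is nonconstant. For a cell $B$, put
$$\chi_{t,B}(a)=\mathbf 1\{a\text{ has label }B\text{ in round }t\}-\alpha.$$

The next lemma holds for all coordinatewise maps simultaneously, so it covers maps chosen after seeing the contexts.

**Lemma 12.** With probability $1-o(1)$, $\omega$ has the following properties.

(a) Every round has at most $T^3$ top joint actions, and any two of them differ in more than $m/4$ coordinates.

(b) All $\eta_i$ are at most $\eta\le1/2$.

(c) For every $\nu\in\{\nu_+,\nu_-,\nu_0\}$, every nonempty $J\subseteq[T]$, and all cells $B_t$ and coordinatewise maps $g_t$ for $t\in J$,
$$\Big|\mathbb E_{\sigma\sim\nu}\prod_{t\in J}\chi_{t,B_t}(g_t(\sigma))\Big|\le e\,(\alpha/T^2)^{|J|}\quad\text{whenever}\quad\Big|\bigcup_{t\in J}S(g_t)\Big|\ge\lambda|J|.$$

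*Proof.* (a) A round has $T$ top joint actions in expectation. By Markov's inequality, some round has more than $T^3$ with probability at most $1/T$. By Hoeffding's inequality, at most a fraction $e^{-m/8}$ of ordered pairs in $\mathcal A$ are within Hamming distance $m/4$. The expected number of such pairs of distinct top joint actions, over all rounds, is at most
$$TN^2\gamma^2e^{-m/8}=T^3e^{-m/8}=o(1).$$

(b) This follows from Lemma 11, since $T$ is large.

(c) Condition on values $\eta_i$ that satisfy (b). This does not change the law of the contexts. Fix $\nu$, $J$, the cells and the maps, with $S=\bigcup_{t\in J}S(g_t)$ of size at least $\lambda|J|$.

Let $\pi$ be the law of the tuple $(g_t(\sigma))_{t\in J}$ under $\nu$. This tuple determines $\sigma_i$ for every $i\in S$, so
$$\|\pi\|_2^2\le\max\pi\le(3/4)^{\lambda|J|}.$$
The expectation in (c) is the variable $\Phi$ of Lemma 7. Put $p=5mT\ell$. By Lemma 7 and Markov's inequality, except with probability $e^{-p}$,
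$$|\Phi|\le e\big(\sqrt p\,(3/4)^{\lambda/2}\big)^{|J|}.$$
We have $\sqrt p/\alpha\le e^{3\ell}$ and $(3/4)^{\lambda/2}\le e^{-5\ell}$. The right side is therefore at most $e(\alpha/T^2)^{|J|}$.

There are at most $3(1+QK^{2m})^T\le3e^{4mT\ell}$ choices of $\nu$, $J$, cells and maps. A union bound gives failure probability at most $3e^{-mT\ell}=o(1)$. ∎

For the next two lemmas, fix $\omega$ with properties (a)–(c). Call a label sequence $\tau$ *feasible* if it is a prefix of the transcript for some $\sigma$. Such a sequence determines a map $g_t$ for each of its rounds. By induction on $t$,
$$\text{the transcript begins with }\tau\iff g_t(\sigma)\text{ has label }\tau_t\text{ for all }t\le|\tau|.\tag{5}$$

Let $F(\tau)$ be the union of the sets $S(g_t)$ over the quiet rounds of $\tau$. Call $\tau$ *light* if $|F(\tau)|\le D$. We show that the quiet rounds, although numerous, usually expose few signs.

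**Lemma 13.** Under $\nu_0$, the transcript is light with probability $1-o(1)$.

*Proof.* The label of a quiet round is the joint action itself, so it determines $\sigma_i$ for all $i\in S(g_t)$. A feasible sequence $\tau$ therefore has $\nu_0$-probability at most $2^{-|F(\tau)|}$.

A light feasible sequence is determined by its length, the positions of its loud rounds, and their cells. Indeed, two distinct such sequences with the same data would first differ in a quiet round $t$. They share the map $g_t$, whose range then contains two distinct top joint actions. By (a), $|S(g_t)|>m/4\ge D$, which contradicts lightness. Hence there are at most $(T+1)(1+TQ)^n$ light feasible sequences.

If the transcript is not light, its shortest prefix that is not light consists of a light sequence followed by one of at most $T^3$ top labels. The total probability of these prefixes is at most
$$T^3(T+1)(1+TQ)^n\,2^{-D}\le e^{7\ell n}\,2^{-40\ell n}=o(1).\qquad∎$$

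We now turn to the loud rounds. After a few more signs are revealed, the remaining loud rounds have almost the same probability under all three laws.

**Lemma 14.** The laws of the transcript under $\nu_+$ and $\nu_-$ are at total variation distance $o(1)$.

*Proof.* Fix a complete feasible transcript $\tau$ that is light. Let $F=F(\tau)$, and let $H$ be its set of loud rounds, so that $|H|\le n$. Choose a largest set $J_0\subseteq H$ such that
$$\Big|F\cup\bigcup_{t\in J_0}S(g_t)\Big|\le|F|+\lambda|J_0|.$$
The empty set satisfies this condition, so $J_0$ exists. Let $I$ be the union on the left, and let $H'=H\setminus J_0$. Then $|I|\le2D$. Every nonempty $J\subseteq H'$ satisfies
$$\Big|\bigcup_{t\in J}S(g_t)\setminus I\Big|>\lambda|J|,\tag{6}$$
because otherwise $J_0\cup J$ would be a larger choice.

For $z\in\{\pm1\}^I$, let $E_{\tau,z}$ be the event that the transcript is $\tau$ and $\sigma_I=z$. The conditions in (5) for rounds outside $H'$ involve only $\sigma_I$. If $z$ violates one of them, then $E_{\tau,z}$ is empty.

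Suppose that $z$ satisfies all of them. Let $g_t^z$ be the map $g_t$ with its inputs in $I$ fixed to $z$. It is again coordinatewise, and $S(g_t^z)=S(g_t)\setminus I$. Each $\nu\in\{\nu_+,\nu_-,\nu_0\}$ is a product measure, so
$$\nu(E_{\tau,z})=\nu(\sigma_I=z)\;\mathbb E_{\sigma\sim\nu}\prod_{t\in H'}\big(\alpha+\chi_{t,\tau_t}(g_t^z(\sigma))\big).$$
Expand the product over subsets $J\subseteq H'$. The empty set contributes $\alpha^{|H'|}$. By (6) and Lemma 12(c), any other $J$ contributes at most $e\,\alpha^{|H'|}T^{-2|J|}$ in absolute value. Put $\varepsilon=e\big((1+T^{-2})^T-1\big)=o(1)$. For all three measures we obtain
$$1-\varepsilon\le\frac{\nu(E_{\tau,z})}{\nu(\sigma_I=z)\,\alpha^{|H'|}}\le1+\varepsilon.\tag{7}$$

Next, (b) and $|I|\le2D$ give
$$\sqrt{\nu_+(\sigma_I=z)\,\nu_-(\sigma_I=z)}=2^{-|I|}\prod_{i\in I}\sqrt{1-\eta_i^2}\ \ge\ (1-D\eta^2)\,\nu_0(\sigma_I=z).$$
Here $D\eta^2\le9/(4\ell)=o(1)$. Combining this with (7),
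$$\sqrt{\nu_+(E_{\tau,z})\,\nu_-(E_{\tau,z})}\ge\frac{1-\varepsilon}{1+\varepsilon}\,(1-D\eta^2)\,\nu_0(E_{\tau,z}).$$
This inequality also holds when $E_{\tau,z}$ is empty.

Sum over all light complete transcripts $\tau$ and all $z$. By Lemma 13, the right sides add up to $1-o(1)$. The events $E_{\tau,z}$, together with the events corresponding to the transcripts that are not light, form a partition of $\{\pm1\}^m$ that determines the transcript. Applying (1) to this partition proves the lemma. ∎

*Proof of Theorem 3.* The law of $\omega$ does not depend on $s$. By Lemmas 12 and 14, the two laws of the pair (contexts, transcript) are at total variation distance $o(1)$ in the rounded model. The same then holds in the true model, to which we now return.

Let $\mathcal E_s$ be the event that fewer than $n$ rounds are loud and more than $T/2$ rounds are quiet with $sv_t>0$. The events $\mathcal E_+$ and $\mathcal E_-$ are disjoint, and both are determined by the contexts and the transcript. Therefore
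$$\mathbb P_+(\mathcal E_+)+\mathbb P_-(\mathcal E_-)\le1+o(1).$$
All rounds are rich except with probability $2Te^{-T/4}=o(1)$. So for some $s$, with $\mathbb P_s$-probability at least $1/3$, all rounds are rich and $\mathcal E_s$ fails.

On that event, either at least $n$ rounds are loud, or at least $T/2$ rounds are loud or have $sv_t\le0$. By (4), the regret is at least $n/16$ in the first case and at least $\delta T/16$ in the second. Hence
$$R_T\ge\frac1{48}\min\{n,\delta T\}\ge c\,\frac{T^{1/3}}{\ell}.\qquad∎$$

*Proof of the lower bound in Theorem 4.* Every strategy for Problem C is also a strategy for Problem B, so $R_T^C\ge R_T^B$. If $m\le T^{1/3}$, then $T^{1/3}\le\sqrt{T/m}$ and $\rho_C\le2\rho_B$, so Theorem 2 gives the bound. If $m>T^{1/3}$, then $\rho_C\le2T^{1/3}$, so Theorem 3 gives the bound. ∎
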